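\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\title{A Tight Bound for Lower Envelopes of Segments under\\ Noisy Order and Orientation Primitives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodrich and Sridhar showed that convex hulls in 2D and 3D can be built with $O(n\log n)$ work even if each geometric primitive errs independently with a fixed probability $p<1/2$. They named visibility as a next target for their techniques. We show that this work bound does not extend to the lower envelope of $n$ possibly crossing line segments, a visibility problem that takes $O(n\log n)$ time without noise. We allow any primitive that inspects a constant number of segments and depends only on the order of their slopes, the left-to-right order of their endpoints and line crossings, and the vertical order and orientations of their endpoints. With such primitives and any fixed $0<p<1/2$, every algorithm needs $\Omega(n\alpha(n)\log n)$ operations, even to succeed with constant probability. Here $\alpha$ is the inverse Ackermann function. For segments in general position, we give a sequential algorithm that matches this bound with high probability. The main ingredient is a construction of an envelope with $\Omega(n\alpha(n))$ vertices, each of which can be hidden by a motion that only a test on three particular segments can detect.
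\end{abstract}

\section{Introduction}
An algorithm whose primitive operations sometimes lie can be repaired by asking each question $O(\log n)$ times and taking a vote. Recent work in computational geometry shows that this overhead can often be avoided entirely. Eppstein, Goodrich, and Sridhar~\cite{egs} obtain sequential $O(n\log n)$ bounds under noise for convex hulls, Delaunay triangulations, and trapezoidal maps of disjoint segments. Goodrich and Sridhar~\cite{gs} obtain $O(\log n)$ span and $O(n\log n)$ work for convex hulls in 2D and 3D.

These hull bounds are asymptotically tight, so what remains is to find out how far they extend. The method of~\cite{gs} is \emph{failure sweeping}: solve subproblems cheaply, check the solutions reliably, and recompute the few that are wrong. Its authors expect it to apply to other problems, including visibility. One might hope that every classical $O(n\log n)$ geometric problem keeps its complexity under noise.

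In this paper, we show that this hope fails one step away from the planar convex hull. By duality, computing an upper hull is the same as computing the lower envelope of $n$ lines. Now replace the lines by segments, so that we are asking what an observer far below them can see. With correct primitives, this change costs nothing. The problem can still be solved in $O(n\log n)$ time~\cite{hershberger}, and in $O(\log n)$ span with $O(n\log n)$ work~\cite{chenwada}. With noisy order and orientation primitives, we show that it costs a factor of $\Theta(\alpha(n))$.

\paragraph{Related Prior Work.}
Feige, Raghavan, Peleg, and Upfal~\cite{feige} gave tight bounds for sorting and searching with noisy comparisons. In geometry, Eppstein {\it et al.}~\cite{egs} proved lower bounds of $\Omega(n\log n)$ for closest pairs and $\Omega(n^2\log n)$ for detecting collinearities with high probability.\footnote{An event holds with high probability (w.h.p.) if it fails with probability at most $n^{-c}$, where the constant $c$ may be chosen freely. Here $n$ is always the size of the whole input.} Their plane sweep finds the envelope of disjoint segments in $O(n\log n)$ time. For segments that may cross, the best worst-case bounds we know of are $\Omega(n\log n)$, which holds without noise, and $O(n\log^2 n)$, from repeating each test of Hershberger's algorithm~\cite{hershberger}.

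Hart and Sharir~\cite{hartsharir} proved that the envelope of $n$ segments has $O(n\alpha(n))$ edges. Wiernik and Sharir~\cite{wiernik} showed that this is tight, and Shor simplified their construction (see~\cite[Section~7.2]{matousek}). A large output does not by itself give our bound, since one test may bear on many vertices at once. Klawe~\cite{klawe} proved an $\Omega(n\alpha(n))$ query bound for a related noise-free problem on totally monotone partial matrices, where the adversary need not produce straight segments. Lower bounds based on many individually collapsible near-degeneracies are due to Erickson and Seidel~\cite{ericksonseidel}, and Erickson~\cite{erickson} applied them to convex hulls. We combine that idea with the double recursion that underlies~\cite{hartsharir,wiernik}.

\paragraph{Our Results.}
We determine the complexity of the lower envelope of $n$ segments in general position under the primitives defined in Section~\ref{sec:prelim}. These include the usual orientation and sidedness tests and the comparisons made by a plane sweep. For any fixed $0<p<1/2$, every algorithm that succeeds with constant probability uses $\Omega(n\alpha(n)\log n)$ of them (Theorem~\ref{thm:lower}). This holds for randomized and parallel algorithms, and it holds even if the slopes and endpoints are presorted. We also give a sequential algorithm that takes $O(n\alpha(n)\log n)$ time w.h.p.\ (Theorem~\ref{thm:upper}).

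Both bounds come from the checking step of failure sweeping. A planar hull can be certified by $O(n)$ correct tests. We show that the corresponding number for envelopes is $\Theta(n\alpha(n))$ in the worst case. For the lower bound, we build a superlinear envelope by repeatedly copying, bending, and cutting rays. This keeps all of its near-degeneracies at one vertical scale while all other tests stay far from a tie. For the upper bound, we show that a greedy certificate forms a double Davenport--Schinzel sequence and apply a theorem of Pettie~\cite{pettie}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Lower Envelopes.}
All segments are non-vertical. We write $s(x)=a_sx+b_s$ for the line that supports a segment $s$, and we call the projection of $s$ to the $x$-axis its \emph{range}. A \emph{feature} is an endpoint of a segment or the crossing of two supporting lines. The \emph{lower envelope} records the lowest segment, if any, over each abscissa. It is output as a left-to-right list of \emph{edges}, each named by its segment and the two features that delimit it.

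\paragraph{Noisy Geometric Primitives.}
The \emph{type} of a labeled set of segments consists of
\begin{enumerate}
\item the order of their slopes,
\item the left-to-right order of their features, and
\item the vertical order of their endpoints and the orientation of each triple of endpoints.
\end{enumerate}
The segments are in \emph{general position} if there are no ties in these orders and no three endpoints are collinear. A \emph{primitive of arity $r$} names at most $r$ input segments and evaluates any Boolean function of their type. Each call returns the wrong value with probability $p$, independently of all other calls. Algorithms access the geometry only through primitives. As in~\cite{egs,gs}, operations on labels and pointers are free of noise.

For example, a feature $z$ on the line of $s$ is above the line of $t$ exactly when $(a_s-a_t)(x(z)-x(s\cap t))>0$. Thus, sidedness tests are primitives, as is the question of which of two lines is lower at the abscissa of a feature. Hershberger's algorithm can be implemented with primitives of arity four.

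Our own algorithm only compares two slopes or the abscissae of two features. We call these primitives \emph{comparisons}. A \emph{reliable} comparison is a majority vote over $O(\log n)$ calls, so polynomially many reliable comparisons are all correct w.h.p. We also use the fact that $m\le n$ items can be sorted under noise in $O(m\log n)$ time w.h.p.~\cite{feige,egs}.

\paragraph{Ackermann's Function.}
Let $A_0(\ell)=\ell+1$ and $A_{i+1}(\ell)=A_i^{(\ell+1)}(\ell)$, where the superscript denotes iteration. Let $\alpha(n)=\min\{i: A_i(1)\ge n\}$. We rely on two known bounds.

\begin{theorem}[Hart and Sharir~\cite{hartsharir}]\label{thm:hs}
The lower envelope of $m$ segments has $O(m\alpha(m))$ edges.
\end{theorem}

\begin{theorem}[Theorem 1.3 of~\cite{pettie}]\label{thm:pettie}
Suppose a word over $m$ letters has no two equal adjacent letters and no subsequence $abbaabba$ with $a\ne b$. Then its length is $O(m\alpha(m))$.
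\end{theorem}

\section{Building Envelopes with Many Near-Degeneracies}\label{sec:construction}
We want many envelope vertices that each have a third segment passing just above them. We grow the segments as rays and give them right endpoints only when we are finished with them.

\paragraph{Scenes and Notches.}
Fix an integer $N$ and let $G=3000N^2$. A \emph{stick} is a segment or a rightward ray with slope in $(1,2)$. A \emph{scene} is a set of at most $N$ sticks together with a collection of triples of them, called \emph{notches}. Any two notches share at most one stick. The three sticks of a notch have distinct slopes, and we write it as $(s,t,u)$ with $a_s>a_t>a_u$. Its \emph{tip} is the crossing of the lines of $s$ and $u$. Its \emph{clearance} is the signed height of the line of $t$ above the tip.

Each feature has a \emph{window}. For the crossing of non-parallel sticks $s$ and $t$, this is the interval $\{x:|s(x)-t(x)|\le2\}$. For an endpoint, it is just its abscissa. If each stick is shifted vertically by at most $1$, the abscissa of every feature stays in its window. A line is \emph{near} a point if their vertical distance is at most $1$. A \emph{bundle} is the set of all rays with a given slope.

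A scene is \emph{stable} if the following conditions hold.
\begin{description}
\item[(S1)] Every notch $(s,t,u)$ has clearance in $(1,2)$. The abscissa of its tip is interior to the ranges of $s$, $t$, and $u$. Every stick other than $s$ and $u$ whose range contains this abscissa passes strictly above the tip.
\item[(S2)] The windows are pairwise disjoint, except that the windows of the three crossings of a notch may overlap one another. The intercepts of parallel sticks differ by more than $G$, and so do the abscissae of any two endpoints.
\item[(S3)] No line is near three endpoints. No line that is horizontal or parallel to a ray is near two endpoints.
\item[(S4)] No ray is parallel to a segment. A bundle with more than one ray has size divisible by three, and for some $g>G$ its intercepts $b_1<b_2<\cdots$ satisfy $b_{i+1}-b_i\ge g$ and $b_{3i}-b_{3i-2}\le3g$ for all $i$.
\end{description}
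Condition (S1) puts every tip on the envelope. Conditions (S2) and (S3) say that only the notches are close to degenerate. Condition (S4) is needed only for the induction.

\paragraph{Four Operations.}
The first operation places copies of a scene far apart in a direction that is shallower than every stick. Rays from one copy then pass high above the later copies.

\begin{lemma}[Copy]\label{lem:copy}
Let $S$ be a stable scene with at most $N/q$ sticks. Suppose that $q=3$ or that $S$ has no rays. Then some union of $q$ translates of $S$, each with its own notches, is stable.
\end{lemma}

The second operation makes three parallel rays converge very far to the right. The required change in slope is too small to disturb the existing scene. The new tip is visible because all other bundles are steeper.

\begin{lemma}[Bend]\label{lem:bend}
Suppose that the bundle $B$ of least slope in a stable scene has at least three rays. We can increase the slopes of its three lowest rays so that they form a new notch and the scene stays stable. Each of the three becomes a bundle by itself, with slope less than that of every ray outside $B$.
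\end{lemma}

\begin{lemma}[Cut]\label{lem:cut}
In a stable scene, a ray that is a bundle by itself can be shortened to a segment so that the scene stays stable.
\end{lemma}

\begin{lemma}[Tilt]\label{lem:tilt}
A stable scene without rays can be perturbed into a stable scene with the same notches and no parallel segments.
\end{lemma}

\begin{proof}[Proofs]
See Appendix~\ref{app:construction}.
\end{proof}

\paragraph{Combining the Operations.}
We now apply the first three operations until no rays are left.

\begin{theorem}\label{thm:scene}
If $k\ge1$ and $N\ge A_{2k+2}(1)$, there is a nonempty stable scene with at most $A_{2k+2}(1)$ segments and no rays in which every segment belongs to exactly $k$ notches.
\end{theorem}
\begin{proof}
Start with one ray of slope $3/2$. While rays remain, perform the following round.
\begin{enumerate}
\item Replace the scene by three copies, using Lemma~\ref{lem:copy}.
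\item Let $B$ be the bundle of least slope. Apply Lemma~\ref{lem:bend} until all rays of $B$ have been bent.
\item If these rays now belong to $k$ notches each, cut them all, using Lemma~\ref{lem:cut}.
\end{enumerate}
Step 2 is possible because $|B|$ is divisible by three and the unbent part of $B$ remains the bundle of least slope. After round $\ell$ there are $3^\ell$ sticks.

All rays of a bundle are copies of one ray, so they belong to the same number of notches. Say that the bundle \emph{owes} $j$ if this number is $k-j$. If $B$ owes $1$, the round removes it. If $B$ owes $j+1\ge2$, round $\ell$ replaces it by at most $3^\ell$ bundles that owe $j$ and have smaller slopes than all other bundles. Thus, the bundles form a stack, with the least slope on top. Define
\[
E_1(\ell)=\ell+1,\qquad E_{j+1}(\ell)=E_j^{(3^{\ell+1})}(\ell+1).
\]
Suppose that at most $\ell$ rounds have been performed and the top bundle owes $j$. By induction on $j$, this bundle and all bundles that descend from it are gone by the end of round $E_j(\ell)$. Hence, there are at most $E_k(1)$ rounds.

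We claim that $E_j(\ell)\le A_{2j+1}(\ell)$ for $\ell\ge1$. This is clear for $j=1$. Since $A_2(\ell)=2^{\ell+1}(\ell+1)-1$, we have $A_3(\ell)\ge A_2(A_2(\ell))\ge3^{\ell+1}$. For the inductive step, let $i=2j+1$ and $w=A_{i+1}(\ell)\ge3^{\ell+1}$. Then
\[
E_{j+1}(\ell)\le A_i^{(w)}(w)\le A_{i+1}(w)=A_{i+1}^{(2)}(\ell)\le A_{i+2}(\ell).
\]
Thus, the number of sticks never exceeds $3^{E_k(1)}\le A_{2k+1}(A_{2k+1}(1))=A_{2k+2}(1)\le N$. This also justifies each use of Lemma~\ref{lem:copy}.
\end{proof}

\section{A Lower Bound for Envelopes with Noisy Primitives}\label{sec:lower}
\paragraph{Outline of Our Argument.}
We place many copies of the above scene side by side and hide at most one tip in each. To be confident that no tip is hidden in a given copy, an algorithm must test its notches $\Omega(\log n)$ times each on average.

Let $n$ be sufficiently large and set $N=2n$. Let $k\ge1$ be the largest integer with $A_{2k+2}(1)\le\sqrt n$. Then $A_{2k+4}(1)>\sqrt n$, so $A_{2k+5}(1)\ge3^{\sqrt n}\ge n$. It follows that $\alpha(n)\le2k+5\le7k$.

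The scene of Theorem~\ref{thm:scene} has $n_k\le\sqrt n$ segments and $M=kn_k/3$ notches. Let $q=\lfloor n/n_k\rfloor$ and make $q+1$ copies by Lemma~\ref{lem:copy}. Delete segments from the last copy, along with their notches, until exactly $n$ segments remain. This preserves stability. Finally, apply Lemma~\ref{lem:tilt} and call the result $S$. We have
\begin{equation}\label{eq:count}
q\ge\lfloor\sqrt n\rfloor\qquad\text{and}\qquad qM\ge kn/6\ge n\alpha(n)/42.
\end{equation}

\paragraph{Flipping Notches.}
To \emph{flip} a notch $(s,t,u)$, we shift $s$ and $u$ up by $1$ and shift $t$ down by $1$. Number the notches in each of the first $q$ copies from $1$ to $M$. For $\omega\in\{0,1,\dots,M\}^q$, let $S_\omega$ be obtained from $S$ by flipping notch $\omega_j$ of copy $j$ for every $j$ with $\omega_j\ne0$.

\begin{lemma}\label{lem:flip}
Every $S_\omega$ is in general position. The type of a subset of $S_\omega$ depends only on which of the notches contained in that subset are flipped. The lower envelope of $S_\omega$ determines $\omega$.
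\end{lemma}
\begin{proof}
Each segment moves vertically by at most $1$, and slopes do not change. If we perform the motion continuously, then by (S3) no two endpoints ever have the same height and no three are ever collinear. Features stay in their windows. By (S2), the only orders that can change are those among the three crossings of a notch.

The clearance of a notch $(s,t,u)$ is
\[
h=b_t-\lambda b_s-(1-\lambda)b_u,\qquad\text{where }\lambda=\frac{a_t-a_u}{a_s-a_u}\in(0,1).
\]
If the notch is flipped, $h$ decreases by $2$ and becomes negative. Otherwise, it shares at most one segment with the flipped notch of its copy, if there is one. Then $h$ changes by at most $1$ and stays positive. The sign of $h$ determines the order of the three crossings, because
\[
x(s\cap u)-x(t\cap u)=\frac{h}{a_t-a_u},\qquad x(s\cap t)-x(s\cap u)=\frac{h}{a_s-a_t}.
\]
This proves the first two claims.

For the last claim, consider the tip of $(s,t,u)$ in $S_\omega$. Its abscissa is in the same ranges as in $S$. For $v\notin\{s,t,u\}$, the set $\{s,u,v\}$ is not a notch, so its type is unchanged and the tip stays on the same side of $v$. By (S1), the tip is a vertex of the envelope if and only if $h>0$, that is, if and only if the notch is not flipped.
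\end{proof}

A pair of segments lies in at most one notch, so a primitive of arity $r$ names all three segments of at most $r^2$ notches. This already shows that envelopes do not have linear-size certificates.

\begin{cor}\label{cor:cert}
For fixed $r$, any set of primitives of arity $r$ whose correct answers determine the lower envelope of $S$ has size $\Omega(n\alpha(n))$.
\end{cor}
\begin{proof}
With fewer than $qM/r^2$ primitives, some notch can be flipped without changing any answer. Now apply~\eqref{eq:count}.
\end{proof}

\paragraph{Bounding the Success Probability.}
Noise adds a logarithmic factor, by a likelihood argument in the style of~\cite{feige}.

\begin{theorem}\label{thm:lower}
Fix $0<p<1/2$ and $r\ge1$. There is a constant $c>0$ such that, for all sufficiently large $n$, there is a distribution on sets of $n$ segments in general position with the following property. Any algorithm that uses noisy primitives of arity $r$ has probability $O(n^{-1/4})$ of outputting the correct lower envelope within $c\,n\alpha(n)\log n$ calls.
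\end{theorem}
\begin{proof}
Choose the coordinates of $\omega$ independently. Each is $0$ with probability $1/2$ and takes each other value with probability $1/(2M)$. The input is $S_\omega$. A parallel algorithm can be simulated with the same number of calls, and we may condition on any coin flips. So assume that the algorithm is sequential and deterministic. Let
\[
\gamma=\frac{1-p}{p},\qquad T=\frac{qM}{6r^2}\log_\gamma q .
\]
By~\eqref{eq:count}, $T=\Omega(n\alpha(n)\log n)$. Call $\omega$ \emph{typical} if it has at least $q/3$ zero coordinates. By Hoeffding's inequality, this fails with probability at most $e^{-q/18}$.

Consider a sequence $\tau$ of at most $T$ answers after which the algorithm halts and outputs the envelope of $S_\omega$ for a typical $\omega$. By Lemma~\ref{lem:flip}, $\tau$ determines this $\omega$. Let $q_0\ge q/3$ be its number of zero coordinates. For each of the $q_0M$ notches $\nu$ in the corresponding copies, let $\omega^\nu$ be the vector that flips $\nu$ in addition to the notches flipped by $\omega$. Let $T_\nu$ be the number of calls along $\tau$ that name all three segments of $\nu$. Then $\sum_\nu T_\nu\le r^2T$.

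By Lemma~\ref{lem:flip}, the correct answers along $\tau$ for $S_\omega$ and $S_{\omega^\nu}$ differ in at most $T_\nu$ calls. Each such call changes the likelihood of $\tau$ by a factor of at most $\gamma$. Also, $\omega^\nu$ is $1/M$ times as likely to be chosen as $\omega$. The joint probabilities therefore satisfy
\[
\Pr[\tau,\omega^\nu]\ge\frac1M\,\gamma^{-T_\nu}\Pr[\tau,\omega].
\]
The vectors $\omega^\nu$ are distinct. Summing over $\nu$ and using convexity gives
\[
\Pr[\tau]\ \ge\ q_0\,\gamma^{-r^2T/(q_0M)}\Pr[\tau,\omega]
\ \ge\ \frac q3\,\gamma^{-3r^2T/(qM)}\Pr[\tau,\omega]
\ =\ \frac{\sqrt q}{3}\Pr[\tau,\omega].
\]
Distinct halting sequences $\tau$ are disjoint events. Summing over them, the probability that the input is typical and the algorithm succeeds within $T$ calls is at most $3/\sqrt q$. The total probability is at most $3/\sqrt q+e^{-q/18}=O(n^{-1/4})$.
\end{proof}

All inputs $S_\omega$ have the same slopes and the same orders of endpoints, so presorting does not help.

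\section{A Matching Sequential Algorithm}\label{sec:upper}
\paragraph{Outline of Our Algorithm.}
We follow the pattern of size reduction, failure sweeping, and brute-force recomputation used in~\cite{gs}, which builds on~\cite{ghouse}. We first reduce to subproblems of size $O(\log\log n)$. For each one, we guess a short certificate using a few repetitions per comparison, and then we check it reliably.

A \emph{piece} is the part of an input segment between the abscissae of two distinct features, so it is named by at most five input segments. A \emph{family} is a set of pieces in which pieces of the same segment have disjoint interiors.

\paragraph{Size Reduction.}
The next lemma is a noise-tolerant form of Hershberger's interval-tree grouping~\cite{hershberger}.

\begin{lemma}\label{lem:reduce}
Let $2\le m\le n$. In $O(m\log n)$ time w.h.p., we can replace a family of at most $m$ pieces by $O(m/\log m)$ families of $O(\log m)$ pieces each. These lie in consecutive vertical slabs, and their envelopes concatenate to the envelope of the original family.
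\end{lemma}
\begin{proof}
See Appendix~\ref{app:algorithm}.
\end{proof}

\paragraph{Failure Sweeping.}
A \emph{certificate} for a family partitions the range of every piece into intervals whose ends are abscissae of features. It also lists all of these features in a claimed left-to-right order. Each interval of a piece $s$ is either \emph{free} or has a \emph{witness}, which is another piece claimed to lie strictly below $s$ over the interior of the interval. The \emph{size} of the certificate is its number of intervals.

A certificate is \emph{well formed} if, according to the claimed order, the intervals of each piece partition its range, each witness spans its interval, and the free intervals have disjoint interiors. This can be tested without primitives. It is \emph{valid} if, in addition, the claimed order and the claims about witnesses are true. This can be tested with $O(1)$ comparisons per interval.

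The free intervals of a valid certificate give the envelope. Indeed, wherever some piece is present, the lowest one has no witness, so its interval there is free. No other free interval overlaps it.

\begin{lemma}\label{lem:cert}
Every family of at most $m$ pieces has a valid certificate of size $O(m\alpha(m))$. It can be computed in $m^{O(1)}$ time from the correct answers to the $O(m^4)$ comparisons among the segments that name the pieces.
\end{lemma}
\begin{proof}
The features of these segments divide the $x$-axis into open \emph{cells}. Over each cell, the pieces that are present have a fixed strict vertical order.

We partition the range of each piece $s$ greedily from left to right. Let $C$ be its first uncovered cell. If $s$ is lowest over $C$, the next interval is free and runs to the end of that envelope edge. Otherwise, among the pieces below $s$ over $C$, choose as the witness one that remains present and below $s$ farthest to the right. The interval runs until the witness ends, the witness crosses $s$, or $s$ ends. In this case, we \emph{mark} $C$ with the letter $s$. The result is a valid certificate, and it is computed in polynomial time.

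There is at most one free interval per envelope edge, so by Theorem~\ref{thm:hs} it remains to count the marks. They have the following property.
\begin{quote}
$(*)$\quad No piece lies below $s$ over two different cells marked $s$.
\end{quote}
Such a piece would also lie below $s$ everywhere between the two cells. The interval that begins with the first cell would then cover the second, which would not be marked.

Read the marks from left to right as a word, ordering the marks of one cell arbitrarily. By $(*)$, two marks of $s$ cannot lie over the same envelope edge. So any two equal adjacent letters are separated by an end of an envelope edge, and different adjacent pairs use different ends. Thus, we can remove all adjacent repetitions by deleting $O(m\alpha(m))$ letters.

Suppose that the word contains $a\,bb\,aa\,bb\,a$. Both pieces are present over the cells of the six middle letters. By $(*)$, $b$ is below $a$ over one cell of the first pair $bb$. Likewise, $a$ is below $b$ over one cell of the pair $aa$, and $b$ is below $a$ over one cell of the last pair $bb$. But two lines cannot change order twice. Theorem~\ref{thm:pettie} now shows that there are $O(m\alpha(m))$ marks.
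\end{proof}

\paragraph{Brute-force Recomputation.}
It remains to show that the subproblems whose certificates are rejected are cheap to redo.

\begin{theorem}\label{thm:upper}
For fixed $p<1/2$, the lower envelope of $n$ segments in general position can be computed in $O(n\alpha(n)\log n)$ sequential time w.h.p., using noisy primitives of arity four.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reduce} to the input and then to each resulting family. In $O(n\log n)$ time w.h.p., this gives $O(n/m)$ families of at most $m$ pieces each, where $m=\Theta(\log\log n)$. Note that $m^{O(1)}=o(\log n)$. We process each family as follows.
\begin{enumerate}
\item Estimate each of the $O(m^4)$ comparisons of Lemma~\ref{lem:cert} by a majority of $O(\log m)$ calls, so that all estimates are correct with probability at least $1-m^{-4}$.
\item Run the procedure of Lemma~\ref{lem:cert} on the estimates. Reject unless it returns a well-formed certificate within the time and size bounds of that lemma.
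\item Test the certificate for validity using reliable comparisons, and reject if it fails.
\item After a rejection, run the procedure again, using reliable comparisons for all $O(m^4)$ answers.
\end{enumerate}
All reliable comparisons are correct w.h.p., in which case every family ends with a valid certificate. We concatenate the free intervals and merge adjacent ones that belong to the same segment.

Steps 1--3 take $O(m\alpha(m)\log n)$ time per family, for a total of $O(n\alpha(n)\log n)$. If the reliable comparisons are correct, a family reaches Step 4 only when one of its estimates is wrong. Estimates for different families err independently. By a Chernoff bound, only $O(n/m^5)$ families have a wrong estimate w.h.p. Each costs $O(m^4\log n)$ time in Step 4, so recomputation takes $O(n\log n)$ time in total.
\end{proof}

\section{Discussion}
We have shown that, under noisy order and orientation primitives, the lower envelope of $n$ segments has complexity $\Theta(n\alpha(n)\log n)$. The $O(n\log n)$ work bound of~\cite{gs} therefore cannot be extended from lines to crossing segments with these primitives, whatever span is allowed. The obstacle is the cost of checking an answer, which Corollary~\ref{cor:cert} and Lemma~\ref{lem:cert} determine up to a constant factor.

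Two questions remain. Our algorithm is sequential, and we do not know whether its work bound can be achieved with $O(\log n)$ span. Also, our lower bound does not cover metric primitives, such as a test that compares the clearances of two notches. It would be interesting to know whether such primitives can remove the factor $\alpha(n)$.

\appendix

\section{Deferred Details for Our Construction}\label{app:construction}
We begin with two observations. First, some line of slope $\mu$ is near two given points exactly when their difference $(\Delta x,\Delta y)$ satisfies $|\Delta y-\mu\Delta x|\le2$. Call $\mu$ \emph{critical} if this holds for some pair of endpoints. In a stable scene, the critical slopes form a union of fewer than $2N^2$ closed intervals, each of length less than $4/G$. Their total length is less than $1/2$.

Second, some line is near three points with distinct abscissae exactly when the middle point is within vertical distance $2$ of the line through the other two. Also, by (S2), no tip has the same abscissa as an endpoint. So, for the notches and features that already exist, (S1)--(S3) amount to finitely many strict inequalities. They survive any sufficiently small change of slopes that keeps the intercepts and ranges fixed. After such a change, we need only examine new notches and the crossings of sticks that used to be parallel. We call this \emph{openness}.

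\subsection{Copying a Scene}
\begin{proof}[Proof of Lemma~\ref{lem:copy}]
Choose a non-critical slope $\mu\in(0,1/2)$. For $1\le i\le q$, choose a vector $w_i=(\xi_i,\zeta_i)$ close to $(i,i\mu)$. If these are close enough, then $\xi_1<\dots<\xi_q$, and the slope $\mu_{ij}$ of each $w_j-w_i$ is non-critical and lies in $(0,1/2)$. We choose the $w_i$ generically, so that no three are collinear and the finitely many distinct linear forms below take distinct values. Copy $i$ is $S+Dw_i$, where $D$ is sufficiently large. Writing $\phi_s(w_i)=\zeta_i-a_s\xi_i$, the intercept of $s$ in copy $i$ is $b_s+D\phi_s(w_i)$.

\emph{(S1).} Consider a tip in copy $j$. For large $D$, the only sticks of other copies whose ranges contain its abscissa are rays of copies $i<j$. Such a ray $s$ passes above the tip by $D(\xi_j-\xi_i)(a_s-\mu_{ij})+O(1)$, which is positive.

\emph{(S2).} Every window in the new scene is a window of $S$ translated by $D\kappa$, where $\kappa$ is a linear form in the coordinates of $w_1,\dots,w_q$. For a feature defined within copy $i$, we have $\kappa=\xi_i$. For the crossing of $s$ in copy $i$ with $t$ in copy $j>i$, the translated window is that of $s$ and $t$ in $S$, and
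\[
\kappa=\frac{\phi_t(w_j)-\phi_s(w_i)}{a_s-a_t}.
\]
This form determines $i$ and $j$. The ratio of its coefficients on $\xi_i$ and $\zeta_i$ determines $a_s$, and the ratio for $\xi_j$ and $\zeta_j$ determines $a_t$.

Windows with different forms are disjoint for large $D$. Now take two distinct features with the same form. If they are defined within one copy, (S2) is inherited from $S$. Otherwise, they come from pairs $(s,t)\ne(s',t')$ with $a_s=a_{s'}\ne a_t=a_{t'}$. These are different crossings in $S$. They do not belong to a common notch, because two of the sticks involved are distinct and parallel. Their windows in $S$ are therefore disjoint, and both are translated by the same amount.

Finally, consider endpoints or parallel sticks from different copies. The differences of their abscissae or intercepts grow linearly with $D$, since $\xi_i\ne\xi_j$ and $\mu_{ij}\ne a_s$.

\emph{(S3).} As $D\to\infty$, the slope of a line near endpoints from two copies $i\ne j$ tends to $\mu_{ij}$. For large $D$, this slope is not zero, is not the slope of a ray, and is not critical for $S$. In particular, the line is not near a second endpoint of either copy. No line is near endpoints of three different copies, because no three $w_i$ are collinear. The conditions within one copy are inherited.

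\emph{(S4).} The slopes of rays and of segments are unchanged. A single ray $s$ becomes a bundle of three rays whose two gaps, divided by $D$, are both close to $a_s-\mu$. If the $w_i$ are close enough to $(i,i\mu)$, the gaps are within a factor of two of each other, and we let $g$ be the smaller one. A larger bundle becomes a union of three widely separated translates of itself, so it keeps its value of $g$.
\end{proof}

\subsection{Bending Three Rays}
\begin{proof}[Proof of Lemma~\ref{lem:bend}]
Let $B$ have slope $a$ and intercepts $b_1<b_2<\cdots$, and let $g$ be as in (S4). For a number $z$ in $Z=[b_3+g/3,\,b_3+2g/3]$, to be chosen below, put
\[
d_1=z-b_1,\qquad d_2=z+\tfrac32-b_2,\qquad d_3=z-b_3 .
\]
Then
\begin{equation}\label{eq:d}
g/3\le d_3<d_2<d_1\le4g,\qquad d_1-d_2\ge g/2,\qquad d_2-d_3\ge g/2 .
\end{equation}
For $i\le3$, give ray $i$ the slope $a+\eps d_i$, keeping its intercept and range. We choose $z$ first and then take $\eps>0$ sufficiently small. The three new slopes differ from all other slopes in the scene, and they are less than the slopes of all rays outside $B$. The rest of $B$ keeps its value of $g$, so (S4) holds. The three rays were parallel, so no existing notch contains two of them. By openness, it remains to check (S1) for the new notch and (S2) for the new crossings.

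Use the coordinates $X=\eps x$ and $Y=y-ax$, which preserve vertical distances. The bent rays lie on the lines $Y=b_i+d_iX$ for $i\le3$. The other rays of $B$ lie on the lines $Y=b_j$ for $j\ge4$.

\emph{(S1).} The new tip is $(X,Y)=(1,z)$, and its clearance is $3/2$. For small $\eps$, it lies to the right of all endpoints, so the sticks present there are exactly the rays. The other rays of $B$ pass above it because $b_j>z$. A ray $s$ outside $B$ passes it at $Y=b_s+(a_s-a)/\eps$, which exceeds $z$ because $a_s>a$.

\emph{(S2).} By (S4), the new crossings are those between a bent ray and another ray of $B$. We describe their windows in the coordinate $X$. By~\eqref{eq:d}, the three windows of the new notch lie within distance $(2+3/2)/(g/2)=7/g$ of $X=1$. For $i\le3<j$, the window of rays $i$ and $j$ is
\[
W_{ij}=\left[\frac{b_j-b_i-2}{d_i},\ \frac{b_j-b_i+2}{d_i}\right].
\]
Since $b_j-z\ge g/3$, its left end is at least $1+(g/3-7/2)/(4g)>1+7/g$. Thus, it avoids the windows of the new notch. All new windows lie in $X>1/2$, so for small $\eps$ they are to the right of all old windows. For $j\ne j'$, the windows $W_{ij}$ and $W_{ij'}$ are disjoint because $|b_j-b_{j'}|>4$.

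It remains to separate $W_{ij}$ from $W_{i'j'}$ when $i\ne i'$, where possibly $j=j'$. Define
\[
\Lambda(z)=(b_j-b_i)\,d_{i'}-(b_{j'}-b_{i'})\,d_i,
\]
which is an affine function of $z$ on the whole real line. If the two windows meet, then $|\Lambda(z)|\le2(d_i+d_{i'})\le16g$. Call $z\in Z$ \emph{bad} for this pair if $|\Lambda(z)|\le16g$.

Let $z_0$ be the value of $z$ at which $d_i=0$. By~\eqref{eq:d}, all of $Z$ is within distance $4g$ of $z_0$. The difference $d_{i'}-d_i$ does not depend on $z$, so
\[
|\Lambda(z_0)|=(b_j-b_i)\,|d_{i'}-d_i|\ge g^2/2 .
\]
If a bad value exists, the derivative of $\Lambda$ therefore has absolute value at least $(g^2/2-16g)/(4g)\ge g/10$. The bad values then lie in an interval of length at most $32g/(g/10)=320$. There are at most $3N^2$ pairs of windows to consider, so the bad values have total length at most $960N^2<g/3$. Hence, some $z\in Z$ is bad for no pair.
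\end{proof}

\subsection{Cutting and Tilting}
\begin{proof}[Proof of Lemma~\ref{lem:cut}]
End the ray $s$ at a point $e$ that is more than $G$ to the right of all windows. This preserves (S1) and (S2). It preserves (S4) because no other ray is parallel to $s$. As $e$ moves to the right, the slope of any line near both $e$ and an old endpoint tends to $a_s$. By (S3), $a_s$ is not critical for the old scene. It is also nonzero and is not the slope of a remaining ray. All slopes close enough to $a_s$ share these three properties, so (S3) holds when $e$ is far enough away.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
If a segment $s$ is parallel to others, increase its slope by a small $\eps>0$, keeping its intercept and range. Its new crossing with a formerly parallel segment $t$ has window
\[
\{x:\eps x\in[b_t-b_s-2,\ b_t-b_s+2]\}.
\]
By (S2), the intervals $[b_t-b_s-2,\ b_t-b_s+2]$ are pairwise disjoint and avoid $0$. So the new windows are pairwise disjoint, and for small $\eps$ they avoid all old windows. Openness gives the other conditions, and $s$ is now parallel to no other segment. Repeat until no parallel pairs remain.
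\end{proof}

\section{Deferred Details for Our Algorithm}\label{app:algorithm}
\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Sort the slopes of the pieces and the abscissae of their ends in $O(m\log n)$ time. By general position, equal values can be recognized from their names. Using only the resulting ranks, build an interval tree. Its root stores the pieces whose closed ranges contain the median end $\xi$. The pieces entirely to the left and entirely to the right of $\xi$ are handled recursively. The tree has depth $O(\log m)$, and pieces stored at different nodes of the same depth have disjoint ranges.

Consider a node that stores $j$ pieces, all of which reach its abscissa $\xi$. We find their envelope to the left of $\xi$ by sweeping rightward; the other side is symmetric. When a piece begins, we insert its supporting line. No piece ends before $\xi$, so the lowest inserted line at the sweep position gives the envelope there.

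We maintain a balanced tree, in order of decreasing slope, of those inserted lines that appear on their envelope to the right of the sweep position. The place of a new line in this tree follows from its slope rank. With $O(1)$ reliable comparisons, we decide whether it appears. If so, we delete the neighbors that it hides, at a cost of $O(1)$ reliable comparisons per deletion plus $O(1)$ to stop. To advance the sweep, we delete the first line as long as its crossing with the second has been reached. Each line is inserted and deleted at most once, and the first line changes only at these events. Thus, the node contributes $O(j)$ envelope edges and costs $O(j\log n)$ time.

Over all nodes, we obtain $O(m)$ edges. They form a family with the same envelope as the original one. Each vertical line meets $O(1)$ of them per depth, and so $O(\log m)$ in total. Sort their ends, keeping duplicates. Draw a vertical wall at the first end, the last end, and every $\lceil\log_2 m\rceil$-th end. This creates $O(m/\log m)$ slabs. An edge that meets the interior of a slab either meets its left wall or has an end inside it, so there are $O(\log m)$ such edges. We clip the edges to the slabs using their ranks. The total time is $O(m\log n)$, and all sorting steps and reliable comparisons are correct w.h.p.
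\end{proof}

\end{document}
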